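\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Ea}{\mathcal{E}_{\mathrm{app}}}
\newcommand{\Ec}{\mathcal{E}_{\mathrm{crit}}}
\newcommand{\tm}{\tau_{\mathrm{mix}}}
\newcommand{\te}{\tau_{\mathrm{exc}}}
\newcommand{\nL}[1]{\left\|#1\right\|_{L^2}}

\title{Beyond Multiplicative Mixing Costs in Average-Reward Reinforcement Learning via Differentiated Least-Squares Actor-Critic}
\author{Claude}
\date{Autonomous unpublished manuscript}

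\begin{document}
\maketitle

\begin{abstract}
Stationarity guarantees for average-reward actor-critic pay for Markovian sampling with a factor that grows with the mixing time $\tm$. With an accurate linear critic, the multi-level actor-critic of Suttle et al.\ reaches squared gradient norm $\epsilon$ in $\tilde O(\tm^2\epsilon^{-2})$ samples. We show that this product can be replaced by a sum. Our method, Differentiated Least-Squares Actor-Critic (DLAC), follows one trajectory, is not told the mixing time, and uses
\[
O\big(\epsilon^{-3/2}+\tm\min\{\epsilon^{-3/4},\,d^{1/3}\epsilon^{-1/2}\}\big)\ \le\ O\big(\epsilon^{-3/2}+\tm^2\big)
\]
samples in expectation, where $d$ is the policy dimension. The constants depend only on the score function bounds and the conditioning of the critic. Here $\tm$ is an average over visited policies rather than a maximum, and neither uniform ergodicity nor smoothness of the objective is assumed. A lower bound shows that the accuracy of the critic is essential: without it, $\Omega(\tm/\epsilon)$ samples are necessary.
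\end{abstract}

\section{Introduction}

An agent that learns in a continuing environment sees one stream of dependent data. The usual measure of this dependence is the mixing time $\tm$ of the chain induced by its policy. Mixing can be very slow when the environment has seasons, bottlenecks or rarely visited regions, and the agent seldom knows how slow. It is therefore important to understand how much of the cost of learning is due to mixing.

Suttle et al.~\cite{suttle} studied this question for average-reward actor-critic with a linear critic. For their Multi-level Actor-Critic (MAC), which does not need $\tm$ as an input, their Theorem 4.8 states
\begin{equation}\label{eq:mac}
\frac1T\sum_{t=1}^T\E\|\nabla J(\theta_t)\|^2\le O(\Ea)+\tilde O\Big(\frac{\tm\log T_{\max}}{\sqrt T}\Big)+\tilde O\Big(\frac{\tm\log T_{\max}}{T_{\max}}\Big).
\end{equation}
Here $\Ea$ is the approximation error of the critic, $T_{\max}$ is a rollout cap, and $\tm$ is the largest mixing time met in training. They leave open whether the dependence on $\tm$ can be made sublinear.

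We show that the mixing time can be removed from the rate throughout the range $\tm\le\sqrt T$ in which \eqref{eq:mac} is informative, and that the rate in this range improves to $T^{-2/3}$. The reason is easiest to see when the critic is exact, so that $V_\theta=\phi^\top\omega(\theta)$. Bellman's equation then reads
\begin{equation}\label{eq:idea}
J(\theta)=\E_{a\sim\pi_\theta(\cdot|s),\,s'\sim p(\cdot|s,a)}\big[r(s,a)+(\phi(s')-\phi(s))^\top\omega(\theta)\big]\qquad\text{for every state }s.
\end{equation}
Differentiating \eqref{eq:idea} through both the policy and the critic gives a formula for $\nabla J$ that is valid at every state. An actor that uses this formula never needs stationary samples. Waiting is needed only to identify the map $\omega(\cdot)$, and one fit of that map can serve many actor steps.

\begin{table}[t]
\centering
\caption{Samples needed for $\E\|\nabla J\|^2=O(\epsilon)$ by average-reward actor-critic on one trajectory, when the critic approximation error is $O(\epsilon)$. The factor $C_{\mathrm{mix}}$ depends on the mixing constants. The compatible critic of \cite{wang} needs no condition on the approximation error.}
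\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Reference & Total complexity & Uniform mixing\\
\midrule
Wu et al.~\cite{wu} & $\tilde O(C_{\mathrm{mix}}\,\epsilon^{-2.5})$ & Required\\
Chen and Zhao~\cite{chen} & $\tilde O(C_{\mathrm{mix}}\,\epsilon^{-2})$ & Required\\
Wang et al.~\cite{wang} & $\tilde O(C_{\mathrm{mix}}\,\epsilon^{-2})$ & Required\\
Suttle et al.~\cite{suttle} & $\tilde O(\tm^2\,\epsilon^{-2})$ & Not required\\
\textbf{This work} & $O(\epsilon^{-3/2}+\tm\min\{\epsilon^{-3/4},d^{1/3}\epsilon^{-1/2}\})$ & Not required\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} compares the resulting complexity with earlier work. Our contributions are as follows.
\begin{itemize}
\item We introduce DLAC and prove $\E\|\nabla J(\hat\theta)\|^2=O(\Ea+T^{-2/3})$ with $O(T+\tm\min\{\sqrt T,(dT)^{1/3}\})$ expected samples. The mixing time is paid far less often than once per gradient step.
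\item A second tuning gives $O(\Ea^2+T^{-1/2})$ with $O(T+\tm\sqrt T)$ expected samples. This squares the error floor in \eqref{eq:mac}.
\item The largest mixing time is replaced by an average \emph{excitation time}, which is at most a constant multiple of the average mixing time and can be arbitrarily smaller. We also drop the hypotheses of \cite{suttle} that $J$ is smooth and that the gradient estimates are bounded.
\item We prove that $\Omega(\tm/\epsilon)$ samples are necessary when the approximation error is only known to be at most $1$. So the additive bound cannot follow from mixing alone.
\end{itemize}

\subsection{Related Works}

\textbf{TD Learning.} Our critic is least-squares temporal difference learning (LSTD) \cite{bradtke} with centered features and one-step importance weights. For a fixed data-generating process, realizability is known to reduce mixing to a burn-in cost, both in regression \cite{ziemann} and in policy evaluation \cite{mou,duan}. We prove a counterpart for policy optimization, where the process changes at every update and the derivative of the value function matters. We also use the link between the TD matrix and a Dirichlet form \cite{ollivier,liu}.

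\textbf{Policy Gradient.} Estimating the policy gradient through the derivative of a fitted value function is due to Ni et al.~\cite{ni} and Tosatto et al.~\cite{tosatto}; see also the doubly robust estimators of \cite{kallus}. Our actor uses normalized steps and gradient differences as in SPIDER \cite{fang}, organized in nested levels \cite{zhou} along a binary tree \cite{arora}. The exponent $3/2$ is known for policy gradient with resets \cite{shen} and is optimal in black-box oracle models \cite{arjevani,paczolay}. For average reward, the variance-reduced methods of Ganesh et al.~\cite{ganeshpg} use knowledge of mixing and hitting times.

\textbf{Actor-Critic.} The closest work is \cite{suttle}, which builds on the estimator of Dorfman and Levy \cite{dorfman}. Patel et al.~\cite{patel} and Ganesh et al.~\cite{ganeshac} extend that approach to global optimality under Fisher non-degeneracy and a transfer error condition. We assume neither. Dong et al.~\cite{dong} combine LSTD with importance-corrected momentum on one trajectory. For a discounted objective under uniform mixing, their gradient norm bound has a transient of order $K^{-1/3}$ after $K$ updates, plus a floor from visitation mismatch and finite frames. We know of no published stationarity bound in our setting whose leading term is free of the mixing time.

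\section{Problem Formulation}

Consider a Markov decision process (MDP) with finite state and action spaces, kernel $p$, and reward $r(s,a)\in[0,1]$. A policy $\pi_\theta$, $\theta\in\mathbb R^d$, induces a transition matrix $P_\theta$ with stationary distribution $\mu_\theta$, and a mean reward $r_\theta(s)=\sum_a\pi_\theta(a|s)r(s,a)$. The objective is $J(\theta)=\sum_s\mu_\theta(s)r_\theta(s)$. The differential value function $V_\theta=\sum_{i\ge0}(P_\theta^ir_\theta-J(\theta))$ satisfies
\begin{equation}\label{eq:bellman}
V_\theta=r_\theta-J(\theta)+P_\theta V_\theta .
\end{equation}
The agent observes a single trajectory from an arbitrary initial state, without resets. It seeks $\hat\theta$ with $\E\|\nabla J(\hat\theta)\|^2$ small.

The critic uses features $\phi(s)\in\mathbb R^m$ with $\|\phi(s)\|\le1$. Along a stretch of trajectory $s_0,a_0,s_1,\dots$ we write $r_i=r(s_i,a_i)$, $\phi_i=\phi(s_i)$ and $\Delta_i=\phi_{i+1}-\phi_i$. The TD matrix is
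\[
A_\theta=\E_{s_0\sim\mu_\theta,\,\pi_\theta}\big[\phi_0(\phi_0-\phi_1)^\top\big],
\]
and $\lambda$ denotes a lower bound on its symmetric part (Assumption~\ref{as:critic}). By stationarity, $x^\top A_\theta x=\frac12\E_{s_0\sim\mu_\theta}(x^\top\Delta_0)^2$.

\subsection{Mixing Times and Excitation Times}

\begin{definition}
The mixing time and the excitation time of $\pi_\theta$ are
\begin{align*}
\tm^\theta&=\min\Big\{k\ge1:\ \|P_\theta^k(s,\cdot)-\mu_\theta\|_{TV}\le\tfrac14\ \text{ for all }s\Big\},\\
\te^\theta&=\min\Big\{k\ge1:\ \E_{\pi_\theta}\Big[\frac1k\sum_{i<k}\Delta_i\Delta_i^\top\,\Big|\,s_0=s\Big]\succeq\lambda I\ \text{ for all }s\Big\}.
\end{align*}
\end{definition}

Excitation asks only that the features move in every direction. Proposition~\ref{prop:exc} shows that mixing implies it. The converse fails. Append to the state an independent, slowly mixing coordinate that is ignored by the rewards, features and policies. This makes $\tm^\theta$ as large as we like and leaves $\te^\theta$ and the value functions unchanged.

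\section{Actor-Critic Method}

\subsection{Elements of the Method}

Let $B$ bound the score function (Assumption~\ref{as:policy}) and put $\rho_0=\lambda/(256B)$. For transitions generated by $\pi_\theta$, and for $\vartheta$ in the ball $\Ball(\theta,4\rho_0)$, define the weights $w_i(\vartheta)=\pi_\vartheta(a_i|s_i)/\pi_\theta(a_i|s_i)$.

\textbf{Critic update.} From $N$ transitions, with $\bar\phi=\frac1N\sum_{i<N}\phi_i$, form
\begin{equation}\label{eq:lstd}
\hat A(\vartheta)=-\frac1N\sum_{i<N}w_i(\vartheta)(\phi_i-\bar\phi)\Delta_i^\top,\qquad
\hat b(\vartheta)=\frac1N\sum_{i<N}w_i(\vartheta)(\phi_i-\bar\phi)r_i .
\end{equation}
The routine $\textsc{Critic}(\theta,n)$ runs $\pi_\theta$ and stops at the first $N\in\{n,2n,4n,\dots\}$ for which the smallest singular value satisfies $\sigma_{\min}(\hat A(\theta))\ge\lambda/4$. It stores the batch and returns the \emph{map}
\[
\hat\omega(\vartheta)=\hat A(\vartheta)^{-1}\hat b(\vartheta).
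\]
This stopping test is the only place where the algorithm adapts to slow mixing.

\textbf{Actor estimate.} Given a critic map $\hat\omega$ and $n$ fresh transitions under the current policy, the empirical form of \eqref{eq:idea} is
\begin{equation}\label{eq:Jhat}
\hat J(\vartheta)=\frac1n\sum_{i<n}w_i(\vartheta)\big(r_i+\Delta_i^\top\hat\omega(\vartheta)\big).
\end{equation}
The actor uses the full gradient of $\hat J$, including the derivative of $\hat\omega$. Computing it requires only first derivatives of the policy.

\subsection{Differentiated Least-Squares Actor-Critic}

The parameters are three integer powers of two, $\alpha\le R\le\rho\le\rho_0$. They are the step length, the path length between critic fits, and the path length between restarts of the gradient estimate. There are $H=\alpha^{-2}$ iterations.

The \emph{level} $\ell_t$ of iteration $t$ is the largest $\ell\in\{\alpha,2\alpha,4\alpha,\dots,\rho\}$ such that $\ell/\alpha$ divides $t$. We call $t$ a \emph{root} if $\ell_t=\rho$. Otherwise its \emph{parent} is $t^-=t-\ell_t/\alpha$, and $\ell_{t^-}\ge2\ell_t$. The batch sizes are
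\begin{equation}\label{eq:batch}
n_t=\big\lceil\alpha^{-2}(\ell_t/\rho)^{3/2}\big\rceil,\qquad n_t'=\max\{n_t,\ \alpha^{-2}R/\rho\}.
\end{equation}

\begin{algorithm}[h]
\caption{Differentiated Least-Squares Actor-Critic (DLAC)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\theta_0$, $\lambda$, and $\alpha\le R\le\rho\le\rho_0$. Each batch starts where the previous one ended.
\FOR{$t=0,\dots,H-1$}
\STATE If $\ell_t\ge R$, set $\hat\omega_t=\textsc{Critic}(\theta_t,n_t')$. Otherwise keep the map $\hat\omega_t=\hat\omega_{t-1}$.
\STATE Run $\pi_{\theta_t}$ for $n_t$ steps and form $\hat J_t$ by \eqref{eq:Jhat} with the critic $\hat\omega_t$.
\STATE If $t$ is a root, set $g_t=\nabla\hat J_t(\theta_t)$. Otherwise set $g_t=g_{t^-}+\nabla\hat J_t(\theta_t)-\nabla\hat J_t(\theta_{t^-})$.
\STATE Set $\theta_{t+1}=\theta_t+\alpha g_t/\|g_t\|$, with $0/0=0$.
\ENDFOR
\STATE \textbf{Output:} $\hat\theta=\theta_t$, with $t$ uniform among the $H/2$ indices of smallest $\|g_t\|$.
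\end{algorithmic}
\end{algorithm}

\section{Non-asymptotic Convergence Analysis}

We first bound the gradient norm in terms of a critic error. We then bound that error and the time spent waiting for the critic, and finally combine the two results. All proofs are in the appendix.

Throughout, $C$ denotes a constant bounded by a polynomial in $B$, $K$ and $1/\lambda$, which may change from line to line. It does not depend on mixing times, on $d$, or on the numbers of states and actions. We write $\nL X=(\E\|X\|^2)^{1/2}$.

\subsection{Assumptions and Propositions}

The following conditions are those of Assumptions 4.1--4.3 in \cite{suttle}. Without loss of generality, $\lambda\le1\le B$.

\begin{assumption}\label{as:critic}
There is $\lambda>0$ with $x^\top A_\theta x\ge\lambda\|x\|^2$ for all $\theta$ and $x$.
\end{assumption}

\begin{assumption}\label{as:policy}
For all $s,a$, the score $\theta\mapsto\nabla\log\pi_\theta(a|s)$ exists, has norm at most $B$, and is $K$-Lipschitz.
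\end{assumption}

\begin{assumption}\label{as:erg}
Each $\theta$ has some $k$ with $\max_{s,s'}\|P_\theta^k(s,\cdot)-P_\theta^k(s',\cdot)\|_{TV}<1$.
\end{assumption}

Thus each $\tm^\theta$ is finite, although their supremum may be infinite. Also, $\mu_\theta$ is the unique solution of a linear system with $C^1$ coefficients, so $J$ is $C^1$. We measure the quality of the features by
\begin{equation}\label{eq:Eapp}
\Ea=\sup_\theta\ \min_{\omega\in\mathbb R^m,\,c\in\mathbb R}\ \max_s|V_\theta(s)-\phi(s)^\top\omega-c|.
\end{equation}
The main text of \cite{suttle} introduces this error in $L^2(\mu_\theta)$, but the proof of its theorem (Appendix C there) uses the maximum error over states of the TD fixed point. The quantity \eqref{eq:Eapp} is at most the latter. We assume throughout that Assumptions~\ref{as:critic}--\ref{as:erg} hold and that $\Ea\le1$, which is the range of interest for \eqref{eq:mac}.

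The first proposition replaces the smoothness hypothesis. The second relates the two time scales.

\begin{proposition}\label{prop:smooth}
If $\ell=\|\vartheta-\theta\|\le\rho_0$, then
\[
|J(\vartheta)-J(\theta)-\langle\nabla J(\theta),\vartheta-\theta\rangle|\le C\ell(\ell+\Ea),\qquad
\|\nabla J(\vartheta)-\nabla J(\theta)\|\le C(\ell+\Ea).
\]
\end{proposition}

\begin{proposition}\label{prop:exc}
For every $\theta$, $\te^\theta\le\lceil8\tm^\theta/\lambda\rceil$.
\end{proposition}

\subsection{Convergence of the Actor}

The TD fixed point depends on $\mu_\theta$, and the usual bounds on its derivatives grow with the mixing time. We therefore use a different target, in which the state distribution is frozen. Define $A_\theta(\vartheta)$ and $b_\theta(\vartheta)$ by replacing the empirical averages in \eqref{eq:lstd}, including $\bar\phi$, by stationary expectations under $\pi_\theta$. Set
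\[
\omega_\theta(\vartheta)=A_\theta(\vartheta)^{-1}b_\theta(\vartheta).
\]
For a map $u$ with derivative $Du$, write $[u](\vartheta)=\|u(\vartheta)\|+\|Du(\vartheta)\|$. With $u_t=\hat\omega_t-\omega_{\theta_t}$, define
\[
\mathcal E(t)=
\begin{cases}
\nL{u_t(\theta_t)}&\text{if $t$ is a root},\\[2pt]
\ell_t\,\sup_{z\in[0,1]}\nL{[u_t]\big(\theta_t+z(\theta_{t^-}-\theta_t)\big)}&\text{otherwise},
\end{cases}
\qquad
\Ec=\sum_{\text{levels }\ell}\ \max_{t:\,\ell_t=\ell}\mathcal E(t).
\]

\begin{theorem}\label{thm:actor}
The output of Algorithm~\ref{alg} satisfies
\[
\E\|\nabla J(\hat\theta)\|^2\le C\big(\alpha^2+\rho\,\Ea+\Ea^2+\Ec^2\big).
\]
\end{theorem}

\textbf{Remark.} No mixing time appears, even though the actor batches may be much shorter than $\tm^{\theta_t}$. When $\Ea>0$, each gradient difference is biased. The tree keeps these biases from accumulating, because $g_t$ contains at most one difference from each level.

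\subsection{Convergence of the Critic}

\begin{theorem}\label{thm:critic}
If $R\le\max\{\sqrt\alpha,\ d^{-1/3}\}$, then
\[
\Ec\le C\big(\alpha+\rho\sqrt{\Ea}+\Ea\big).
\]
Moreover, from any starting state, $\textsc{Critic}(\theta,n)$ uses at most $n+C\te^\theta$ transitions in expectation.
\end{theorem}

The factor $\ell_t$ in $\mathcal E(t)$ is what permits infrequent fits. A critic fitted a distance $R$ away has an additional error $O(R)$. It is used only for differences over lengths below $R$, so it contributes $O(R^2)$.

\subsection{Convergence Rate and Sample Complexity}

The critic is fitted at $1/(\alpha R)$ iterations. Let
\[
\bar\tau=\alpha R\sum_{t:\,\ell_t\ge R}\E\,\te^{\theta_t}
\]
be the average excitation time over these iterations. By Proposition~\ref{prop:exc}, $\bar\tau$ is at most $9/\lambda$ times the corresponding average mixing time. In particular, $\bar\tau\le(9/\lambda)\,\E\max_t\tm^{\theta_t}$. Let $N_{\mathrm{tot}}$ be the total number of transitions used.

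\begin{theorem}[Convergence Rate]\label{thm:main}
If $R\le\max\{\sqrt\alpha,d^{-1/3}\}$, then
\begin{equation}\label{eq:general}
\E\|\nabla J(\hat\theta)\|^2\le C\big(\alpha^2+\rho\,\Ea+\Ea^2\big),\qquad
\E N_{\mathrm{tot}}\le C\Big(\frac1{\rho\alpha^3}+\frac{\bar\tau}{\alpha R}\Big).
\end{equation}
In particular, for every $T\ge1$, each of the following holds for a choice of parameters that depends only on $T,B,\lambda,d$:
\begin{align*}
\text{\rm(a)}\quad&\E\|\nabla J(\hat\theta)\|^2\le C\big(\Ea+T^{-2/3}\big),&&\E N_{\mathrm{tot}}\le C\big(T+\bar\tau\min\{\sqrt T,(dT)^{1/3}\}\big);\\
\text{\rm(b)}\quad&\E\|\nabla J(\hat\theta)\|^2\le C\big(\Ea^2+T^{-1/2}\big),&&\E N_{\mathrm{tot}}\le C\big(T+\bar\tau\sqrt T\big).
\end{align*}
\end{theorem}

For $\bar\tau=O(\sqrt T)$, both tunings use $O(T)$ samples, so mixing affects neither the accuracy nor the order of the cost. For fixed $d$, tuning (a) keeps this property up to $\bar\tau=O(T^{2/3})$.

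\begin{corollary}\label{cor}
Let $\epsilon\in(0,1]$. If $\Ea\le\epsilon$, then DLAC achieves $\E\|\nabla J(\hat\theta)\|^2\le C\epsilon$ with
\[
\E N_{\mathrm{tot}}\le C\big(\epsilon^{-3/2}+\bar\tau\min\{\epsilon^{-3/4},d^{1/3}\epsilon^{-1/2}\}\big)\le C\big(\epsilon^{-3/2}+\bar\tau^2\big).
\]
If only $\Ea\le\sqrt\epsilon$, it achieves the same accuracy with $\E N_{\mathrm{tot}}\le C(\epsilon^{-2}+\bar\tau\epsilon^{-1})$.
\end{corollary}

To obtain the corollary, take $T=\epsilon^{-3/2}$ in (a) and $T=\epsilon^{-2}$ in (b), and use $2\bar\tau\epsilon^{-3/4}\le\bar\tau^2+\epsilon^{-3/2}$.

\section{A Lower Bound for Inaccurate Critics}

The next result shows that the additive form of Corollary~\ref{cor} depends on the quality of the features.

\begin{proposition}\label{prop:lower}
There is an absolute constant $c>0$ with the following property. Let $\tau=M^2+1$ for an integer $M\ge4$, and let $T\ge\tau^2$. There are two MDPs that differ only in their kernels and satisfy Assumptions~\ref{as:critic}--\ref{as:erg} with $d=m=1$, $\lambda=1/2$, absolute constants $B,K$, $\sup_\theta\tm^\theta\le2\tau$ and $\Ea\le\tau/\sqrt T$, such that every algorithm using at most $T$ expected transitions on each has $\E\|\nabla J(\hat\theta)\|^2\ge c\tau/T$ on one of them.
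\end{proposition}

Hence, over problems with $\Ea\le1$, accuracy $\epsilon<c/\tau$ requires $\Omega(\tau/\epsilon)$ samples. For $\tau$ of order $1/\epsilon$ this is $\Omega(\epsilon^{-2})$, while an accurate critic gives $O(\epsilon^{-3/2})$ at the same $\tau$ and $d$. In particular, the term $\Ea$ cannot be deleted from Theorem~\ref{thm:main}(a).

\section{Conclusions and Limitations}

With an accurate linear critic, the mixing time is an additive cost in the search for stationary policies, and the bound $\tilde O(\tm^2\epsilon^{-2})$ improves to $O(\tm^2+\epsilon^{-3/2})$.

We do not prove that either term in Corollary~\ref{cor} is optimal for MDPs. As in \cite{suttle}, $\lambda$ is treated as a known constant, and it can be small if the features themselves change slowly. Our argument needs the uniform error \eqref{eq:Eapp} and does not cover a small $L^2(\mu_\theta)$ error alone. The guarantee is for a new algorithm, which stores its latest critic batch and draws its output from a selected half of the iterates. Whether an incremental method such as MAC has an additive bound remains open.

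\appendix

\section{Preliminaries}

The proofs use only that $\Ea\le1$ is an upper bound on the right side of \eqref{eq:Eapp}. We may therefore assume $\Ea>0$. The case $\Ea=0$ follows by taking a limit.

\subsection{Tools}

Call a scalar-, vector- or matrix-valued map on a ball \emph{regular} if it is differentiable and its norm, the norm of its derivative, and the Lipschitz constant of its derivative are all at most $C$. Norms are Euclidean or operator norms unless marked $F$ for Frobenius. A sum or product of two regular maps is regular. So is any average of maps that are regular with a common constant, and so is the inverse of a regular matrix-valued map when that inverse has norm at most $C$.

\medskip\noindent\textbf{(T1) Landau's interpolation inequality.} If $F$ is regular on $\Ball(\vartheta,h)$, then Taylor's formula at the points $\vartheta+hv$, $\|v\|=1$, gives
\[
\|DF(\vartheta)\|\le\frac2h\sup_{\Ball(\vartheta,h)}\|F\|+Ch .
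\]

\noindent\textbf{(T2) Martingales.} Let $Y_j$ be martingale differences in a Euclidean space with $\|Y_j\|\le c_j$, and let $v^2=\sum_jc_j^2$. Then $\nL{\sum_jY_j}\le v$ by orthogonality. Also $\mathbb P(\|\sum_jY_j\|\ge x)\le2e^{-x^2/(2v^2)}$ for $x>0$ \cite[Theorem 3.5]{pinelis}.

\medskip\noindent\textbf{(T3) Dudley's inequality.} Let $Y$ be a continuous real process on $\Ball(\theta,R)\subset\mathbb R^d$ such that
\[
\mathbb P\big(|Y(\vartheta)-Y(\vartheta')|\ge x\big)\le2\exp\big(-x^2/(2v^2\|\vartheta-\vartheta'\|^2)\big)\qquad(x>0,\ \vartheta\ne\vartheta').
\]
Then $\nL{\sup_\vartheta|Y(\vartheta)-Y(\theta)|}\le CvR\sqrt d$. This is \cite[Theorem 8.1.6]{vershynin}, with the covering bound $(3R/\delta)^d$ at scale $\delta\le R$, after integrating the tail.

\medskip
On $\Ball(\theta,4\rho_0)$ we have $|\log w_i(\vartheta)|\le B\|\vartheta-\theta\|\le1$ and $\nabla w_i=w_i\nabla\log\pi_\vartheta(a_i|s_i)$. Hence $w_i$ is regular, and for every function $e$ on states,
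\begin{equation}\label{eq:w}
|w_i(\vartheta)-1|\le2B\|\vartheta-\theta\|,\qquad\|(P_\vartheta-P_\theta)e\|_\infty\le2B\|\vartheta-\theta\|\,\|e\|_\infty .
\end{equation}
It follows that $\|\hat A(\vartheta)-\hat A(\theta)\|\le32B\rho_0=\lambda/8$ on this ball, and likewise for $A_\theta(\cdot)$. The stopping test gives $\sigma_{\min}(\hat A(\theta))\ge\lambda/4$. Also $A_\theta(\theta)=A_\theta$, because $\Delta_0$ has stationary mean zero. Therefore both $\hat\omega$ and $\omega_\theta$ are well defined and regular on $\Ball(\theta,4\rho_0)$, with deterministic constants.

\subsection{A Local Model of the Objective}

For $\vartheta\in\Ball(\theta,4\rho_0)$, define
\begin{gather*}
q_\theta(s,\vartheta)=r_\vartheta(s)+(P_\vartheta\phi-\phi)(s)^\top\omega_\theta(\vartheta),\\
J_\theta(\vartheta)=\sum_s\mu_\theta(s)q_\theta(s,\vartheta),\qquad f_\theta(s,\vartheta)=q_\theta(s,\vartheta)-J_\theta(\vartheta).
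\end{gather*}
Under $\pi_\theta$, the value $q_\theta(s,\vartheta)$ is the conditional mean of $w_i(\vartheta)(r_i+\Delta_i^\top\omega_\theta(\vartheta))$ given $s_i=s$. So all three maps are regular in $\vartheta$. Gradients below are taken in $\vartheta$.

\begin{lemma}\label{lem:model}
Let $\ell=\|\vartheta-\theta\|$, and let $s$ be any state.
\begin{enumerate}
\item[(a)] If $\ell\le4\rho_0$, then $|J_\theta(\vartheta)-J(\vartheta)|\le C\Ea\ell$ and $|f_\theta(s,\vartheta)|\le C\Ea$.
\item[(b)] If $\ell\le2\rho_0$, then $\|\nabla f_\theta(s,\vartheta)\|\le C\sqrt{\Ea}$, and for every $k\ge1$,
\[
\Big\|\E_{\pi_\theta}\Big[\frac1k\sum_{i<k}\nabla f_\theta(s_i,\vartheta)\,\Big|\,s_0=s\Big]\Big\|\le C\Big(\sqrt{\Ea/k}+\sqrt{\Ea\ell}+\Ea\Big).
\]
\item[(c)] If $\ell\le2\rho_0$, then $\|\nabla J_\theta(\vartheta)-\nabla J(\vartheta)\|\le C(\sqrt{\Ea\ell}+\Ea)$.
\item[(d)] If $\vartheta$ is within $2\rho_0$ of both $\theta$ and $\theta'$, then $[\omega_\theta-\omega_{\theta'}](\vartheta)\le C\sqrt{\Ea}$.
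\end{enumerate}
\end{lemma}

\begin{proof}
Whenever $V_\vartheta=\phi^\top\omega+c+e$, equation \eqref{eq:bellman} gives
\begin{equation}\label{eq:res}
r_\vartheta+(P_\vartheta\phi-\phi)^\top\omega=J(\vartheta)+(I-P_\vartheta)e .
\end{equation}
For each $\vartheta$, fix such a representation $(\omega^\circ(\vartheta),c,e^\circ)$ with $\|e^\circ\|_\infty\le\Ea$. Multiply \eqref{eq:res} by $\phi-\E_{\mu_\theta}\phi$ and average under $\mu_\theta$. The constant $J(\vartheta)$ drops out, leaving $\|b_\theta(\vartheta)-A_\theta(\vartheta)\omega^\circ(\vartheta)\|\le4\Ea$. Thus
\begin{equation}\label{eq:close}
\|\omega_\theta(\vartheta)-\omega^\circ(\vartheta)\|\le C\Ea\qquad\text{on }\Ball(\theta,4\rho_0).
\end{equation}
So $e_\vartheta=V_\vartheta-\phi^\top\omega_\theta(\vartheta)-c$ satisfies $\|e_\vartheta\|_\infty\le C\Ea$. By \eqref{eq:res}, $q_\theta(\cdot,\vartheta)=J(\vartheta)+(I-P_\vartheta)e_\vartheta$.

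(a) Average the last identity under $\mu_\theta=\mu_\theta P_\theta$. This gives $J_\theta(\vartheta)-J(\vartheta)=\mu_\theta(P_\theta-P_\vartheta)e_\vartheta$, and \eqref{eq:w} proves the first bound. Using that bound and \eqref{eq:w} again,
\begin{equation}\label{eq:cob}
\|f_\theta(\cdot,\vartheta)-(I-P_\theta)e_\vartheta\|_\infty\le C\Ea\|\vartheta-\theta\|\qquad\text{on }\Ball(\theta,4\rho_0).
\end{equation}
This implies the second bound.

(b) The first bound follows from (a) and (T1) with $h=\rho_0\sqrt{\Ea}$. For the second, let
\[
F(\vartheta')=\frac1k\sum_{i<k}\big(P_\theta^if_\theta(\cdot,\vartheta')\big)(s).
\]
This is an average of regular maps with weights that do not depend on $\vartheta'$. So $F$ is regular, and $\nabla F(\vartheta)$ is the vector to be bounded. Since $\sum_{i<k}P_\theta^i(I-P_\theta)=I-P_\theta^k$, \eqref{eq:cob} gives $|F|\le C\Ea(1/k+\ell+h)$ on $\Ball(\vartheta,h)$ for $h\le2\rho_0$. Apply (T1) with $h=\rho_0\sqrt{\Ea(1/k+\ell)}$.

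(c) Part (a), with $\vartheta$ as the center, and the differentiability of $J$ give $\|\nabla J_\vartheta(\vartheta)-\nabla J(\vartheta)\|\le C\Ea$. This settles the case $\ell=0$. For $\ell>0$, put $h=\rho_0\sqrt{\Ea\ell}$. On $\Ball(\vartheta,h)$ the map $J_\theta-J_\vartheta$ is regular, and by (a) it is bounded by $C\Ea(\ell+h)$. By (T1), its gradient at $\vartheta$ has norm at most $C(\sqrt{\Ea\ell}+\Ea)$. Add the two bounds.

(d) By \eqref{eq:close}, $\|\omega_\theta-\omega_{\theta'}\|\le C\Ea$ on $\Ball(\vartheta,2\rho_0)$. Apply (T1) with $h=\rho_0\sqrt{\Ea}$.
\end{proof}

Along a trajectory of $\pi_\theta$, define the noise $\xi_i$ by
\begin{equation}\label{eq:xi}
w_i(\vartheta)\big(r_i+\Delta_i^\top\omega_\theta(\vartheta)\big)=J_\theta(\vartheta)+f_\theta(s_i,\vartheta)+\xi_i(\vartheta).
\end{equation}
Each $\xi_i$ is regular. For every fixed $\vartheta$, it has mean zero given the history up to $s_i$. That conditional mean is a finite sum, so $\nabla\xi_i(\vartheta)$ also has conditional mean zero.

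\subsection{Proofs of the Propositions}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
The regular map $J_\theta$ satisfies the two inequalities with right sides $C\ell^2$ and $C\ell$. Replace its values and gradients at $\theta$ and $\vartheta$ by those of $J$, using Lemma~\ref{lem:model}(a,c) and $2\sqrt{\Ea\ell}\le\Ea+\ell$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exc}]
Let $\tau=\tm^\theta$. Then $\|P_\theta^i(s,\cdot)-\mu_\theta\|_{TV}\le2^{-\lfloor i/\tau\rfloor}$ \cite[Section 4.5]{levin}. For a unit vector $x$, the variable $(x^\top\Delta_i)^2$ lies in $[0,4]$ and has stationary mean at least $2\lambda$. Hence
\[
\sum_{i<k}\E\big[(x^\top\Delta_i)^2\,\big|\,s_0=s\big]\ge2\lambda k-4\sum_{i\ge0}2^{-\lfloor i/\tau\rfloor}=2\lambda k-8\tau,
\]
which is at least $\lambda k$ when $k\ge8\tau/\lambda$.
\end{proof}

\section{Convergence Analysis of the Actor}

Let $\zeta_t=g_t-\nabla J(\theta_t)$. Each step has length at most $\alpha$. So $\|\theta_t-\theta_{t^-}\|\le\ell_t$, and $\theta_t$ is within $R$ of the point where $\hat\omega_t$ was fitted. Consequently $\hat\omega_t$, $u_t$ and $\hat J_t$ are regular on $\Ball(\theta_t,2\rho_0)$.

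Write $n(\ell)$ for the actor batch size at level $\ell$. Summing geometric series over the levels gives
\begin{equation}\label{eq:sums}
\begin{gathered}
\sum_\ell\frac{\ell}{\sqrt{n(\ell)}}\le\alpha\rho^{3/4}\sum_\ell\ell^{1/4}\le C\alpha,\qquad\sum_\ell\sqrt\ell\le C\sqrt\rho,\\
\sum_\ell n(\ell)^{-1/4}\le\alpha^{1/2}\rho^{3/8}\sum_\ell\ell^{-3/8}\le C\alpha^{1/8}\rho^{3/8}\le C\sqrt\rho .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:batch}
If $t$ is a root, then $\nL{\zeta_t}\le C(\alpha+\Ea+\mathcal E(t))$. Otherwise,
\[
\nL{\zeta_t-\zeta_{t^-}}\le C\Big(\ell_tn_t^{-1/2}+\sqrt{\Ea}\,n_t^{-1/4}+\sqrt{\Ea\ell_t}+\Ea+\mathcal E(t)\Big).
\]
\end{lemma}

\begin{proof}
Condition on the history up to the start of the actor batch. Write $\theta=\theta_t$, $n=n_t$, $\ell=\ell_t$, $u=u_t$ and, if $t$ is not a root, $\theta'=\theta_{t^-}$. All of these are now fixed. By \eqref{eq:Jhat} and \eqref{eq:xi},
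\[
\hat J_t=J_\theta+\bar\xi+\bar f+v^\top u,
\]
where $\bar\xi$, $\bar f$ and $v$ are the batch averages of $\xi_i(\cdot)$, $f_\theta(s_i,\cdot)$ and $w_i(\cdot)\Delta_i$. Lemma~\ref{lem:model}(c) compares $\nabla J_\theta$ with $\nabla J$. We treat the other three terms in turn.

\textbf{Bound on $\bar\xi$.} By (T2) and regularity,
\[
\nL{\nabla\bar\xi(\theta)}\le Cn^{-1/2},\qquad\nL{\nabla\bar\xi(\theta)-\nabla\bar\xi(\theta')}\le C\ell n^{-1/2}.
\]

\textbf{Bound on $\bar f$.} Let $\vartheta\in\{\theta,\theta'\}$ and $k=\lceil\sqrt n\rceil$. Split the batch into at most $k$ consecutive blocks of length at most $k$. From each block sum of $\nabla f_\theta(s_i,\vartheta)$, subtract its conditional mean given the history up to the first state of the block. By Lemma~\ref{lem:model}(b), the resulting martingale differences have norm at most $Ck\sqrt{\Ea}$. Their sum therefore has $L^2$ norm at most $Ck^{3/2}\sqrt{\Ea}$. By the same lemma, the conditional means add up in norm to at most
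\[
Ck^{3/2}\sqrt{\Ea}+Cn\big(\sqrt{\Ea\|\vartheta-\theta\|}+\Ea\big).
\]
Dividing by $n$ gives
\[
\nL{\nabla\bar f(\vartheta)}\le C\big(\sqrt{\Ea}\,n^{-1/4}+\sqrt{\Ea\|\vartheta-\theta\|}+\Ea\big).
\]

\textbf{Bound on $v^\top u$.} The map $v$ is regular, and $v(\theta)=(\phi_n-\phi_0)/n$ has norm at most $2/n$. Hence $\|\nabla(v^\top u)(\theta)\|\le C(\|u(\theta)\|+1/n)$. Furthermore,
\begin{align*}
\nabla(v^\top u)(\theta')-\nabla(v^\top u)(\theta)
={}&\big(Dv(\theta')-Dv(\theta)\big)^\top u(\theta')+Dv(\theta)^\top\big(u(\theta')-u(\theta)\big)\\
&+Du(\theta')^\top\big(v(\theta')-v(\theta)\big)+\big(Du(\theta')-Du(\theta)\big)^\top v(\theta).
\end{align*}
The norm of the right side is at most
\[
C\ell\Big([u](\theta')+\int_0^1[u]\big(\theta+z(\theta'-\theta)\big)\,dz+\frac1n\Big).
\]
By Minkowski's inequality, its unconditional $L^2$ norm is at most $C(\mathcal E(t)+\ell/n)$.

The other conditional bounds are deterministic, so they also hold unconditionally. Adding the terms proves the claim for non-roots. At a root, use the bounds at $\vartheta=\theta$, together with $n=\alpha^{-2}$ and $2\sqrt{\Ea\alpha}\le\Ea+\alpha$.
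\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:actor}]
Fix $t$, and follow parents $t=t_0,t_1,\dots,t_k$ until a root is reached. The levels at least double along this chain. Let $j$ be the first index such that $\ell_{t_j}\ge\Ea$ or $j=k$.

The levels before index $j$ sum to at most $\min\{2\Ea,\rho\}$. Regularity of the maps $\hat J_{t_i}$ gives $\|g_t-g_{t_j}\|\le C\Ea$. Proposition~\ref{prop:smooth} gives $\|\nabla J(\theta_t)-\nabla J(\theta_{t_j})\|\le C\Ea$. Hence $\|\zeta_t-\zeta_{t_j}\|\le C\Ea$.

For $j\le i<k$ we have $\Ea\le\sqrt{\Ea\ell_{t_i}}$. Apply Lemma~\ref{lem:batch} at $t_j,\dots,t_k$ and sum using \eqref{eq:sums}. This yields
\begin{equation}\label{eq:zeta}
\nL{\zeta_t}\le C\big(\alpha+\sqrt{\rho\,\Ea}+\Ea+\Ec\big)\qquad\text{for all }t.
\end{equation}

Next, Proposition~\ref{prop:smooth} gives
\[
J(\theta_{t+1})-J(\theta_t)\ge\alpha\|g_t\|-\alpha\|\zeta_t\|-C\alpha(\alpha+\Ea).
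\]
Sum over $t$, and use $0\le J\le1$ and $1/(\alpha H)=\alpha$. On every sample path,
\[
\bar g:=\frac1H\sum_t\|g_t\|\le C(\alpha+\Ea)+\frac1H\sum_t\|\zeta_t\|.
\]
Each of the $H/2$ indices eligible for output has $\|g_t\|\le2\bar g$. Therefore
\[
\E\|\nabla J(\hat\theta)\|^2\le8\,\E\bar g^2+\frac4H\sum_t\E\|\zeta_t\|^2\le C\Big(\alpha^2+\Ea^2+\max_t\E\|\zeta_t\|^2\Big),
\]
and \eqref{eq:zeta} completes the proof.
\end{proof}

\section{Critic Error and Waiting Time Analyses}

\subsection{Critic Error Analysis}

\begin{lemma}\label{lem:fit}
Run $\textsc{Critic}(\theta,n)$ from any state, and let $u=\hat\omega-\omega_\theta$. For fixed $\vartheta\in\Ball(\theta,\rho_0)$ and $R\le\rho_0$,
\begin{gather}
\nL{u(\vartheta)}\le C(n^{-1/2}+\Ea),\qquad\nL{[u](\vartheta)}\le C\big(n^{-1/2}+\sqrt{\Ea}\big),\label{eq:point}\\
\Big\|\sup_{\Ball(\theta,R)}[u]\Big\|_{L^2}\le C\Big(n^{-1/2}+\sqrt{\Ea}+R\min\big\{1,\sqrt{d/n}\big\}\Big).\label{eq:unif}
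\end{gather}
\end{lemma}

\begin{proof}
Let $N$ be the stopping size. It is almost surely finite by Lemma~\ref{lem:wait} below. Since $\sum_{i<N}(\phi_i-\bar\phi)=0$, equations \eqref{eq:lstd} and \eqref{eq:xi} give
\[
u(\vartheta)=\hat A(\vartheta)^{-1}\,\frac1N\sum_{i<N}(\phi_i-\bar\phi)\big(f_\theta(s_i,\vartheta)+\xi_i(\vartheta)\big).
\]
For the analysis, continue the trajectory indefinitely under $\pi_\theta$. Define the matrices
\[
X_L(\vartheta)=\frac1L\sum_{i<L}\begin{pmatrix}1\\\phi_i\end{pmatrix}\begin{pmatrix}\xi_i(\vartheta)\\\nabla\xi_i(\vartheta)\end{pmatrix}^{\!\top}.
\]
The map $\hat A^{-1}$ is regular and $\|\bar\phi\|\le1$. So Lemma~\ref{lem:model}(a,b) gives, pathwise on $\Ball(\theta,\rho_0)$,
\begin{equation}\label{eq:path}
\|u(\vartheta)\|\le C\big(\|X_N(\vartheta)\|_F+\Ea\big),\qquad[u](\vartheta)\le C\big(\|X_N(\vartheta)\|_F+\sqrt{\Ea}\big).
\end{equation}

The summands of $X_L(\vartheta)$ are martingale differences. In Frobenius norm they are bounded by $C$ and are $C$-Lipschitz in $\vartheta$. For deterministic $L$, (T2) gives $\big\|\,\|X_L(\vartheta)\|_F\big\|_{L^2}\le CL^{-1/2}$. By (T2) and the reverse triangle inequality, the process $\|X_L(\cdot)\|_F$ satisfies (T3) with $v=CL^{-1/2}$. Hence
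\[
\Big\|\sup_{\Ball(\theta,R)}\|X_L\|_F\Big\|_{L^2}\le C(1+R\sqrt d)L^{-1/2}.
\]
Now use $\|X_N\|_F\le\sum_{j\ge0}\|X_{2^jn}\|_F$ in \eqref{eq:path} and sum the geometric series. This proves \eqref{eq:point}, and proves \eqref{eq:unif} with $\sqrt{d/n}$ in place of the minimum. The version with $1$ in place of the minimum follows from \eqref{eq:point} at $\theta$, because $[u]$ is $C$-Lipschitz.
\end{proof}

\subsection{Waiting Time Analysis}

\begin{lemma}\label{lem:wait}
From any starting state, the stopping size of $\textsc{Critic}(\theta,n)$ satisfies $\E N\le n+C\te^\theta$.
\end{lemma}

\begin{proof}
Let $k=\te^\theta$, and consider the test after a deterministic number $L\ge32k/\lambda$ of transitions. For a unit vector $x$, put $y_i=x^\top(\phi_i-\bar\phi)\in[-2,2]$. Then
\[
x^\top\hat A(\theta)x=\frac1L\sum_{i<L}y_i(y_i-y_{i+1})=\frac1{2L}\sum_{i<L}(x^\top\Delta_i)^2+\frac{y_0^2-y_L^2}{2L}.
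\]
Let $G_j$ be the sum of $\Delta_i\Delta_i^\top$ over the $j$th complete block of length $k$. Let $G_j'\succeq k\lambda I$ be its conditional mean at the start of that block, and put $W=\sum_j(G_j-G_j')$. The complete blocks cover at least $7L/8$ indices, the remaining squares are nonnegative, and $2/L\le\lambda/16$. So, for all unit $x$,
\[
x^\top\hat A(\theta)x\ge\frac{7\lambda}{16}-\frac{\|W\|_F}{2L}-\frac\lambda{16}.
\]
The test can therefore fail only if $\|W\|_F>L\lambda/4$. Since $\|G_j-G_j'\|_F\le8k$, (T2) bounds the probability of this event by $2\exp(-L\lambda^2/(2048k))$. Finally, $N=n+\sum_{j\ge0}2^jn\,\mathbf 1\{N>2^jn\}$, and hence
\[
\E N\le n+\frac{64k}\lambda+2\sum_{j\ge0}2^jn\exp\Big(-\frac{2^jn\lambda^2}{2048k}\Big)\le n+Ck .
\]
The last step uses $\sup_{x>0}\sum_{j\ge0}2^jxe^{-2^jx}<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critic}]
Lemma~\ref{lem:wait} is the second claim. For the first, apply Lemma~\ref{lem:fit} conditionally on the history before the relevant fit. There are three cases.

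\textbf{Roots.} The critic is fitted at $\theta_t$ with $n_t'\ge\alpha^{-2}$. By \eqref{eq:point}, $\mathcal E(t)\le C(\alpha+\Ea)$.

\textbf{Levels $R\le\ell<\rho$.} The critic is fitted at $\theta_t$ with $n_t'\ge n(\ell)$, and the segment from $\theta_t$ to $\theta_{t^-}$ is determined before the fit. By \eqref{eq:point}, $\mathcal E(t)\le C\ell(n(\ell)^{-1/2}+\sqrt{\Ea})$. By \eqref{eq:sums}, these levels contribute at most $C(\alpha+\rho\sqrt{\Ea})$.

\textbf{Levels $\ell<R$.} The latest fit was at the largest multiple $t_*$ of $R/\alpha$ below $t$, and $t_*\le t^-<t$. So the segment from $\theta_t$ to $\theta_{t^-}$ lies in $\Ball(\theta_{t_*},R)$. Write
\[
u_t=(\hat\omega_{t_*}-\omega_{\theta_{t_*}})+(\omega_{\theta_{t_*}}-\omega_{\theta_t}).
\]
Bound the first term by \eqref{eq:unif}, with $n_{t_*}'\ge\alpha^{-2}R/\rho$, and the second by Lemma~\ref{lem:model}(d). This gives
\[
\mathcal E(t)\le C\ell\Big(\alpha\sqrt{\rho/R}+\sqrt{\Ea}+R\min\big\{1,\alpha\sqrt{d\rho/R}\big\}\Big).
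\]
The levels below $R$ sum to at most $R$, so they contribute at most
\[
C\Big(\alpha+\rho\sqrt{\Ea}+\min\big\{R^2,\ \alpha\sqrt{dR^3}\big\}\Big).
\]
The minimum is at most $\alpha$ if $R\le\sqrt\alpha$ or $R\le d^{-1/3}$. Adding the three cases proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Substituting Theorem~\ref{thm:critic} into Theorem~\ref{thm:actor} gives the accuracy bound in \eqref{eq:general}.

At most $H\alpha/\ell=1/(\alpha\ell)$ iterations have level $\ell$. The actor batches therefore use
\[
\sum_tn_t\le H+\sum_\ell\frac1{\alpha\ell}\cdot\frac{(\ell/\rho)^{3/2}}{\alpha^2}\le\frac C{\rho\alpha^3}
\]
transitions. By Lemma~\ref{lem:wait}, the expected number used by the $1/(\alpha R)$ critic fits is at most
\[
\sum_{t:\,\ell_t\ge R}\Big(n_t+\frac R{\rho\alpha^2}+C\,\E\te^{\theta_t}\Big)\le\frac C{\rho\alpha^3}+\frac{C\bar\tau}{\alpha R}.
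\]
This proves \eqref{eq:general}.

Let $\lfloor x\rfloor_2$ be the largest integer power of two not exceeding $x$. For (a), take
\[
\rho=\lfloor\rho_0\rfloor_2,\qquad\alpha=\big\lfloor\min\{\rho,T^{-1/3}\}\big\rfloor_2,\qquad R=\big\lfloor\min\{\rho,\max\{\sqrt\alpha,d^{-1/3}\}\}\big\rfloor_2 .
\]
Then $\alpha\le R\le\rho$ and $\alpha^2\le T^{-2/3}$. Also $1/(\rho\alpha^3)\le CT$ and $1/(\alpha R)\le C\min\{\sqrt T,(dT)^{1/3}\}$.

For (b), take $\alpha=R=\rho=\lfloor\min\{\rho_0,T^{-1/4}\}\rfloor_2$ and use $2\rho\,\Ea\le\rho^2+\Ea^2$.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}

\begin{proof}
Put $\beta=2\pi/M$ and $\nu=1/(4\sqrt T)$. The states are $(x,y)\in\{\pm1\}\times\mathbb Z_M$, and the actions are $(a_1,a_2)\in\{\pm1\}^2$. Let
\[
\pi_\theta(a|s)=\tfrac14+\tfrac18(a_1\cos\theta+a_2\sin\theta),\qquad r(s,a)=\tfrac12+\tfrac14(a_1+x),\qquad\phi(s)=x .
\]
The policy is smooth, periodic and bounded away from zero. So Assumption~\ref{as:policy} holds with absolute constants.

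In the MDP indexed by $\sigma\in\{\pm1\}$, the next coordinate $y'$ is reset to $0$ with probability $1/\tau$ and equals $y+a_2$ otherwise. Independently, $x'\in\{\pm1\}$ is drawn with mean $\sigma\nu\sin(\beta y)$. Then $A_\theta=1-\E[xx']\ge1-\nu\ge1/2$.

Two copies of the chain that share actions and resets can be made to coalesce one step after the first reset. So Assumption~\ref{as:erg} holds, and $\tm^\theta\le2\tau$ because $(1-1/\tau)^{2\tau-1}\le1/4$. The same coupling bounds the last term of
\[
V_\theta(x,y)=\frac{x-\E_{\mu_\theta}x}4+\frac{\sigma\nu}4\sum_{j\ge0}\Big(\E[\sin(\beta y_j)\mid y_0=y]-\E_{\mu_\theta}\sin(\beta y)\Big)
\]
by $\nu\tau/2$ in absolute value. Hence $\Ea\le\tau/\sqrt T$.

Let $z=\E a_2=\frac12\sin\theta$. The stationary mean $\chi=\E_{\mu_\theta}e^{\mathrm i\beta y}$ satisfies
\[
\chi=\frac1\tau+\Big(1-\frac1\tau\Big)(\cos\beta+\mathrm iz\sin\beta)\chi .
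\]
Thus $\chi=1/(\gamma-\mathrm i\kappa z)$, where $\gamma=1+M^2(1-\cos\beta)\in[1,21]$ and $\kappa=M^2\sin\beta\in[4M,2\pi M]$. Its imaginary part is $G(z)=\kappa z/(\gamma^2+\kappa^2z^2)$. The two objectives are therefore
\[
J_\sigma(\theta)=\tfrac12+\tfrac18\cos\theta+\tfrac14\sigma\nu\,G\big(\tfrac12\sin\theta\big),
\]
and
\begin{equation}\label{eq:sep}
J_+'(\theta)^2+J_-'(\theta)^2=\tfrac1{32}\big(\sin^2\theta+\nu^2G'(z)^2\cos^2\theta\big).
\end{equation}
If $|\sin\theta|>1/\kappa$, then $\sin^2\theta\ge1/(4\pi^2\tau)\ge\tau/(4\pi^2T)$. Otherwise $|\kappa z|\le1/2$ and $\cos^2\theta\ge1/2$, and
\[
G'(z)=\frac{\kappa(\gamma^2-\kappa^2z^2)}{(\gamma^2+\kappa^2z^2)^2}\ge\frac{3\kappa}{4\cdot442^2},\qquad\kappa^2\ge\tau .
\]
In both cases, \eqref{eq:sep} is at least $c'\tau/T$ for an absolute constant $c'>0$.

The two kernels differ only in the law of $x'$. Their Kullback--Leibler divergence per transition is at most $\nu\log\frac{1+\nu}{1-\nu}\le4\nu^2$. By the chain rule up to the stopping time of the algorithm, and by data processing, the two laws $Q_\pm$ of $\hat\theta$ have divergence at most $4\nu^2T=1/4$. Pinsker's inequality gives $\|Q_+-Q_-\|_{TV}\le1/2$. Consequently
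\[
\E_+J_+'(\hat\theta)^2+\E_-J_-'(\hat\theta)^2\ge\int\big(J_+'(\theta)^2+J_-'(\theta)^2\big)\,d\min(Q_+,Q_-)\ge\frac{c'\tau}{2T},
\]
which proves the claim with $c=c'/4$.
\end{proof}

\end{document}
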